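# Compositional relearning of procedural systems after an unknown change

Claude

*Autonomous unpublished manuscript*

**Abstract** A system of procedural automata (SPA) consists of finite automata that call each other, with calls and returns observable. Frohme and Steffen bound the number of queries needed to learn an SPA by a sum over its procedures. We ask whether, after a known SPA has changed, this sum can be restricted to the changed procedures, although the learner is not told which they are. We give a randomized algorithm that always returns a correct SPA, uses only SPAs as hypotheses, and runs in expected polynomial time. Its expected total number of membership and equivalence queries is $O(\sum_c (k_cn_c^2+n_c\log m))$. The sum ranges over the changed procedures, $n_c$ and $k_c$ count the states and letters of their new versions, and $m$ bounds the length of counterexamples. The number and size of the other procedures do not appear. A deterministic variant loses at most a further factor of $\log m$. For changed procedures of constant size, the randomized bound is optimal in the worst case. In contrast, redirecting one transition of an $n$-state automaton without calls can force $\Omega(\sqrt n/\log^3 n)$ queries if hypotheses are SPAs of polynomial size.

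**Keywords** Active automata learning · Procedural systems · Adaptive learning · Theory revision

## 1 Introduction

Active automata learning supplies models for testing and verifying software that lacks a usable specification. Since the software keeps evolving, these models have to be learned repeatedly, often after an edit that leaves most of the code alone.

For recursive programs, Frohme and Steffen [8] use *systems of procedural automata* (SPAs), which have one deterministic finite automaton (DFA) per procedure. Their algorithm learns an SPA with $n$ states from at most $n+1$ equivalence queries and

$$O\Big(\sum_c \big(kn_c^2+n_c\log m\big)\Big) \tag{1}$$

membership queries. Here $c$ ranges over all procedures, $n_c$ is the number of states of $c$, $k$ is the alphabet size, and $m$ bounds the length of counterexamples.

This paper asks whether learning is also compositional with respect to change. The learner has the old model, and an unknown set of procedures has been replaced. *Can the sum in (1) be restricted to that set?*

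The obstacle is that a procedure can be tested only inside a complete run. The algorithm of [8] therefore stores, for each procedure, a way to reach it, a way to execute it, and a way to finish the run afterwards. One edit can invalidate all of these sequences. A rejected run then does not reveal which of its procedures is at fault.

```
main -> c_1 | c_2 | ... | c_t | a c_1 c_2 ... c_t
c_i  -> ε                          (i = 1, ..., t)
```

**Listing 1** A system with $t$ short runs and one long run.

Suppose that one $c_i$ in Listing 1 stops terminating, and the teacher refutes the old model with the long run. No call can be removed from that run, so there is nothing to bisect. Testing the short runs takes $t-1$ queries in the worst case, and so does distrusting every $c_i$ until the teacher exhibits it. But if the learner deletes just the $a$-transition and submits the result, the only counterexample is the short run of the culprit.

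We show how to find such hypotheses for every SPA. If $e$ procedures have changed, the results are as follows.

- **The sum can be restricted.** A randomized learner attains (1), summed over the changed procedures only, as a bound on its expected total number of queries. Moreover, $k$ is replaced by the number of letters that each new procedure uses. A deterministic learner loses at most a factor of $\log m$ (Theorem 4). Unlike in [8], the number of equivalence queries also depends on $\log m$.
- **The logarithm is necessary.** Every learner needs $\Omega(e\log m)$ queries in the worst case, even if each changed procedure has three states (Theorem 5).
- **Procedure boundaries matter.** With SPA hypotheses of polynomial size, the size of a changed procedure cannot be replaced in the bound by the number of edited transitions (Theorem 6).

The learner assigns weights to suspicious procedures, as in Littlestone's Winnow algorithm [12]. Winnow would use the set of all runs of small weight as its hypothesis, but this set need not be an SPA language. Our main tool is a *balancing theorem*. It provides an SPA, computable in polynomial time, whose disagreements with Winnow can be turned into runs of intermediate weight. For such a run, either answer to a membership query permits a weight update.

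### Outline

Section 2 reviews earlier work and fixes notation, and Sect. 3 states the problem. Section 4 constructs the hypotheses, and Sect. 5 analyzes rejected runs. Section 6 gives the algorithm, and Sect. 7 proves its bounds. Section 8 compares it with learning without procedure boundaries, and Sect. 9 concludes. Three proofs are deferred to the appendix.

## 2 Related work and preliminaries

We work in Angluin's model [1]. A *membership query* asks whether a word is in the target language. An *equivalence query* submits a hypothesis, which the teacher either confirms or refutes by a counterexample of its choice. A counterexample is *positive* if the target accepts it, and *negative* otherwise.

Reusing an old model is known as adaptive learning. It goes back to Groce, Peled and Yannakakis [10]; see also [7,16]. For Mealy machines, the algorithm of Kruger, Junges and Rot [11, Theorem 6.2] asks $O(kn^2+kno+no^2+n\log m)$ output queries, where $n$ and $o$ are the sizes of the new and old machines. It saves much effort in experiments, but its guarantee depends on the whole system. Caulfield and Seshia [5] study modular learning of cross products of concepts.

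Theory revision [9] seeks query bounds that are polynomial in the size of a change and polylogarithmic in the size of the original concept, and obtains them for several classes of Boolean formulas. Winnow has been used for this purpose before [15]. Giving weight to an attribute only once it appears in a mistake is an idea from learning with infinitely many attributes [3,4]. Our weight argument follows these works.

Query expansion, growing alphabets and binary search over returns come from [8], which builds on Rivest and Schapire [14]. The new ingredients are the balancing theorem and a charging scheme under which only the new versions of the changed procedures matter. We know of no earlier relearning bound for procedural systems that is independent of the size of the old model.

Fix an alphabet $\Sigma_{call}\uplus\Sigma_{int}\uplus\{r\}$ of call symbols, internal symbols and one return symbol. We identify procedures with call symbols and write $c_0$ for the initial procedure. Put $\Gamma=\Sigma_{call}\cup\Sigma_{int}$ and $q=|\Sigma_{call}|$. Logarithms are binary.

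**Definition 1 (Executions and invocations)** The *well-matched* words are generated by $W\to\varepsilon\mid aW\mid cWrW$, with $a\in\Sigma_{int}$ and $c\in\Sigma_{call}$. An *execution* is a word $c_0zr$ with $z$ well-matched.

An *invocation* of $c$ in an execution is an occurrence of a factor $czr$ with $z$ well-matched. Its *body* is $z$. Its *local word* is $\alpha(z)\in\Gamma^*$, where for well-matched $z,z'$

$$\alpha(\varepsilon)=\varepsilon,\qquad \alpha(az)=a\,\alpha(z),\qquad \alpha(czrz')=c\,\alpha(z').$$

The invocation *calls* the procedures that occur in its local word.

## 3 Systems of procedural automata under change

We adopt the localization theorem [8, Theorem 1] as the definition of the language of an SPA.

**Definition 2 (SPA)** An SPA $S$ consists of a DFA $S^c$ over $\Gamma$ for each procedure $c$. Missing transitions cause rejection. An invocation of $c$ is *valid in $S$* if its local word is in $L(S^c)$. The language $L(S)$ is the set of executions all of whose invocations are valid in $S$.

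**Definition 3 (Relearning problem)** The learner receives an SPA $S$ and has a teacher for $L(T)$, where $T$ is a fixed unknown SPA over the same alphabet. It must submit an SPA that the teacher confirms. The set of *changed* procedures is

$$D=\{c\mid L(S^c)\ne L(T^c)\},\qquad e=|D|.$$

For $c\in D$, let $n_c$ be the number of states of the minimal complete DFA for $L(T^c)$, and let $k_c$ be the number of letters that occur in words of $L(T^c)$. Put $n_D=\sum_{c\in D}n_c$ and $k_D=\sum_{c\in D}k_c$.

A changed procedure may be replaced by any regular language, and a newly added procedure is one whose old language is empty. We assume $e\ge1$, since one equivalence query for $S$ settles the case $e=0$.

For $m\ge2$, the *cost at length $m$* counts the queries up to and including the first one that is answered by a confirmation or by a counterexample longer than $m$. If no counterexample is longer than $m$, this is the total number of queries. All query and time bounds below are meant in this sense. The learner knows neither $m$ nor any parameter of the change.

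## 4 Essentials of SPA relearning

The learner maintains an SPA $H$, initially equal to $S$. It replaces $H^c$ only when it has proof that $c$ changed. Mere suspicion is recorded by weights, which determine a pruned version $H^\circ$ to be shown to the teacher.

### 4.1 Active procedures and local learners

Initially all procedures are *inactive*. Given $w\in L(T)$, the operation Activate$(w)$ makes every procedure in $w$ *active*. For each newly active $c$, it stores a factorization $w=as[c]\,ts[c]\,rs[c]$ in which $ts[c]$ is the body of an invocation of $c$.

If all call symbols in $u\in\Gamma^*$ are active, let $\gamma(u)$ result from replacing each call symbol $d$ by $d\,ts[d]\,r$.

**Lemma 1 (Query expansion, [8, Corollary 1])** *If $c$ and all call symbols in $u$ are active, then $u\in L(T^c)$ if and only if $as[c]\,\gamma(u)\,rs[c]\in L(T)$.*

*Proof* The expanded execution has a distinguished invocation of $c$ with local word $u$. Every other invocation has the same procedure and local word as an invocation in an accepted execution, and is therefore valid. □

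**Lemma 2 (Local learners)** *For $c\in D$, there is a polynomial-time learner for $L(T^c)$ with the following properties.*

1. *Its membership queries use only letters from its earlier positive counterexamples.*
2. *It receives at most $n_c-1+k_c$ counterexamples, of which at most $n_c-1$ are negative.*
3. *It asks $O(k_cn_c^2+n_c\log\ell)$ membership queries if its counterexamples have length at most $\ell\ge2$.*

*Proof* Run the Rivest–Schapire algorithm [14] over an alphabet $A$, initially empty, and let hypotheses reject all words outside $A^*$. The access words in its observation table are pairwise distinguished, so there are at most $n_c$ of them. A counterexample in $A^*$ yields, with $O(\log\ell)$ queries, one new column and at least one new access word.

A counterexample outside $A^*$ is positive. Add its letters to $A$, then fill and close the table. This happens at most $k_c$ times. The table has at most $n_c(k_c+1)$ rows and $n_c$ columns, and $n_c\le2$ if $k_c=0$. □

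A *local counterexample* is a pair $(c,u)$ such that $c$ and all call symbols in $u$ are active, and exactly one of $H^c$ and $T^c$ accepts $u$.

The first time Refine$(c,u)$ is called for $c$, it starts a local learner and discards $u$. Later calls pass $u$ to that learner. In both cases $H^c$ becomes the learner's current hypothesis, and Lemma 1 answers its membership queries.

### 4.2 Charges and weights

An invocation that calls an inactive procedure cannot be tested by Lemma 1. Either the caller or the callee might have changed, so we charge both.

**Definition 4 (Charge and weight)** The *charge* $\chi(w)$ of an execution $w$ is the union of the sets $\{c,d\}$ such that $d$ is inactive and some invocation of $c$ in $w$ calls $d$. Given weights $\omega(c)\ge0$, put

$$\omega(w)=\sum_{c\in\chi(w)}\omega(c).$$

We call $w$ *light* if $\omega(w)<1$, and *balanced* if $1\le\omega(w)<3$.

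Each procedure is counted once, however often it is charged. Deciding whether $H$ has a light execution is therefore NP-hard: a procedure that calls one member of each of several sets encodes the hitting set problem. We use a greedy construction, which may overlook light executions.

### 4.3 Balancing theorem

Assume that the automata of $H$ have disjoint state sets, and write $\iota_d$ for the initial state of $H^d$.

**Definition 5 (Rules and derivations)** The *rules* of $H$ are

- $p\to\varepsilon$ for each accepting state $p$,
- $p\to a\,p'$ for each transition from $p$ to $p'$ on $a\in\Sigma_{int}$, and
- $p\to d\,\iota_d\,r\,p'$ for each transition from $p$ to $p'$ on $d\in\Sigma_{call}$.

A *derivation from $p$* is a finite tree whose root is labeled by a rule of $p$, with one subderivation from each state on the right-hand side of that rule. Its *size* is its number of nodes.

Executions $w\in L(H)$ correspond bijectively to derivations from $\iota_{c_0}$, and the derivation of $w$ has size $|w|-1$. Give a rule of $H^c$ the charge $\{c,d\}$ if it calls an inactive $d$, and the empty charge otherwise. The charge of a derivation is the union of the charges of its rules. This extends Definition 4 to all derivations.

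**Definition 6 (Pruned hypothesis)** Fix an integer $M\ge1$. For $\ell=1,\dots,M$ in turn and for each state $p$, a *candidate* for $(p,\ell)$ is a derivation from $p$ of size $\ell$ whose immediate subderivations are previously chosen witnesses. If some candidate is light, the first light one in a fixed order becomes the *witness* $g(p,\ell)$. Otherwise $g(p,\ell)$ is undefined.

A rule is *kept* if it labels the root of a light candidate. The SPA $H^\circ$ results from $H$ by deleting all transitions whose rules are not kept.

Every rule $p\to\varepsilon$ is kept. Hence $L(H^\circ)$ consists of the executions in $L(H)$ whose derivations use only kept rules. Each rule has at most $M$ candidates of each size, so $H^\circ$ is computable in time polynomial in $|H|$, $M$ and the bit length of the weights. Increasing $M$ can only enlarge $H^\circ$.

The language $L(H^\circ)$ may omit light executions and may contain executions that are not light. Both kinds of discrepancy can be used.

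**Theorem 1 (Balancing theorem)** *Suppose that either*

*(a) $w\in L(H)\setminus L(H^\circ)$ is light and $|w|\le M$, or*

*(b) $w\in L(H^\circ)$ is not light.*

*Then a balanced execution $\mathrm{Balance}(w)\in L(H)$ of length at most $M|w|$ can be computed in polynomial time without queries.*

*Proof* In (a), we insert into $w$ a candidate that failed to be light although its subderivations are light. In (b), we transform a light derivation into that of $w$ by steps that each add weight less than 1. The appendix gives the details. □

## 5 Counterexample analysis with inactive procedures

The search in [8] replaces invocations by terminating sequences until the answer of the teacher flips. Here such sequences exist only for active procedures, so the search may stop at a group of invocations that it cannot separate.

Let $c_0$ be active and let $w\in L(H)\setminus L(T)$. The operation Locate$(w)$ proceeds as follows.

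1. List the invocations of active procedures in $w$ as $y_1,\dots,y_s$, in the order of their returns. Thus $y_s$ is the outermost invocation.
2. Put $w_0=w$. Obtain $w_j$ from $w_{j-1}$ by replacing the body of $y_j$ with $ts[c]$, where $c$ is the procedure of $y_j$.
3. We have $w_0\notin L(T)$ and $w_s=c_0\,ts[c_0]\,r\in L(T)$. By binary search, find $j$ with $w_{j-1}\notin L(T)$ and $w_j\in L(T)$.
4. If $y_j$ calls only active procedures, return its procedure and its local word. Otherwise return $\bot$.

**Theorem 2 (Analysis of rejected executions)** *Suppose in addition that $H^c=S^c$ for all $c\notin D$. Then $\mathrm{Locate}(w)$ asks at most $\lceil\log|w|\rceil$ membership queries. If it returns a pair, that pair is a negative local counterexample. If it returns $\bot$, then $\chi(w)\cap D\ne\emptyset$.*

*Proof* The flip is caused by $y_j$ or by an invocation of an inactive procedure below it. If there is no such invocation, $y_j$ is at fault. Otherwise all of these possible culprits are charged. The appendix gives the details. □

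## 6 The algorithm

Write $\lambda(w)=\lceil\log|w|\rceil$. There are two weight updates.

- Demote$(w)$ halves $\omega(c)$ for each $c\in\chi(w)$.
- Promote$(w)$ doubles $\omega(c)$ for each $c\in\chi(w)$, except that a zero weight becomes $2^{-\lambda(w)}$.

The algorithm has two variants. In the *deterministic* variant, Coin$(w)$ is always true. In the *randomized* variant, it is true with probability $1/\lambda(w)$, using fresh randomness. The randomized variant thus often skips the search and risks a useless promotion.

**Algorithm 1** Relearning an SPA

```
Input: the old model S
 1  submit an SPA with empty language; if confirmed, return it
 2  Activate(the counterexample)
 3  H ← S;  M ← 1;  ω(c) ← 0 for all c
 4  loop
 5     compute and submit H°; if confirmed, return H°
 6     w ← the counterexample
 7     if w ∉ L(H) then
 8        Activate(w)
 9        choose an invocation of w that is invalid in H,
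             with procedure c and local word u
10        Refine(c,u);  continue
11     if |w| > M then
12        M ← 2|w|;  recompute H°;  if H° has grown then continue
13     if w is positive and light, or negative and not light, then
14        w ← Balance(w);  ask a membership query for w
15     if w ∈ L(T) then
16        Demote(w);  Activate(w)
17     else
18        if χ(w) = ∅ or Coin(w) then run Locate(w)
19        if Locate was run and returned (c,u) then Refine(c,u)
20        else Promote(w)
```

We call one iteration of the loop a *round*.

## 7 Correctness and complexity

**Theorem 3 (Correctness and termination)** *For every teacher and all coin outcomes, Algorithm 1 terminates and returns an SPA with language $L(T)$.*

*Proof* We establish invariants, progress and termination in turn.

- **Invariants.** The procedure $c_0$ is active from line 2 on. Refine receives only local counterexamples: in line 10 because a counterexample outside $L(H)$ is positive and has just been activated, and in line 19 by Theorem 2. Since $H^c=S^c$ before the first refinement of $c$, only changed procedures are refined. By induction, the premise of Theorem 2 always holds.

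  Theorem 1 applies in line 14. In line 15 we therefore have $w\in L(H)$ and

  $$w\in L(T)\Rightarrow\omega(w)\ge1,\qquad w\notin L(T)\Rightarrow\omega(w)<3. \tag{2}$$

  In particular, every weight stays below 6.

- **Progress.** Every round except the last ends in a refinement, a demotion, a promotion, or growth of $H^\circ$ in line 12. A demotion has $\chi(w)\ne\emptyset$ by (2), so its round activates a procedure. A promotion also has $\chi(w)\ne\emptyset$, since otherwise Locate is run and returns a pair.

- **Termination.** By Lemma 2 there are at most $n_D+k_D$ refinements, counting those that start a learner. There are at most $q$ demotions. A positive weight is thus halved at most $q$ times and stays below 6, so there are finitely many promotions. Between these events, $H^\circ$ can grow only finitely often.

The algorithm returns only confirmed hypotheses. □

If every procedure occurs in some word of $L(T)$, then Lemma 1 shows that $L(T)$ determines every $L(T^c)$. The output then agrees with $T$ procedure by procedure and can serve as the old model for the next change.

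**Theorem 4 (Query complexity)** *At length $m$, and against every teacher, the following bounds hold.*

1. *The randomized variant has an expected total of*

$$O\Big(\sum_{c\in D}\big(k_cn_c^2+n_c\log m\big)\Big)$$

   *membership and equivalence queries.*

2. *The deterministic variant asks $O(n_D+k_D+e\log m)$ equivalence queries and*

$$O\Big(\sum_{c\in D}k_cn_c^2+(n_D+k_D)\log m+e\log^2m\Big)$$

   *membership queries.*

*The running time is polynomial in $|S|$, the alphabet size, $n_D$ and $m$, in expectation for the randomized variant.*

*Proof* Stop the run when a counterexample longer than $m$ is received. Until then $M\le2m$, so by Theorem 1 every word stored in the variable $w$ has length at most $2m^2$. Put $\lambda=\lceil\log(2m^2)\rceil$. Line 12 more than doubles $M$, so it is executed at most $\log(2m)$ times.

*Demotions.* The total weight starts at zero and is never negative. By (2), a promotion adds less than $3+|\chi(w)|2^{-\lambda(w)}\le4$ to it, and a demotion removes at least $1/2$. Hence there are at most eight times as many demotions as promotions.

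*Promotions of changed procedures.* Fix $c\in D$. If a demotion affects $c$, the word $w$ is accepted by $T$ and one of two cases applies.

- The procedure $c$ is inactive. It is activated in the same round, so this happens at most once.
- An invocation of $c$ calls an inactive $d$. Then $d$ is one of the $k_c$ letters of $L(T^c)$ and is activated in the same round, so this happens at most $k_c$ times.

Thus $\omega(c)$ is halved at most $k_c+1$ times. Its first promotion makes it at least $2^{-\lambda}$, and each later promotion doubles it. After $t\ge1$ promotions of $c$,

$$2^{-\lambda}\,2^{t-1}\,2^{-(k_c+1)}\le\omega(c)<6,$$

which gives $t\le\lambda+k_c+4$.

*Rounds.* Call a promotion *spurious* if $\chi(w)\cap D=\emptyset$, and let $Z$ count these. There are at most $e(\lambda+4)+k_D+Z$ promotions in all. The number of rounds is therefore

$$R\le1+n_D+k_D+\log(2m)+9\big(e(\lambda+4)+k_D+Z\big). \tag{3}$$

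A round asks one equivalence query and, outside Locate and Refine, at most one membership query. By Lemma 2, all calls of Refine together ask $O(\sum_{c\in D}k_cn_c^2+n_D\log m)$ membership queries. Locate returns a pair at most $n_D$ times, because each pair either starts a learner or is a negative counterexample for one.

*Deterministic variant.* Theorem 2 gives $Z=0$, so (3) bounds the equivalence queries. Each call of Locate costs at most $\lambda$ queries and either returns a pair or leads to a promotion. This proves the second claim.

*Randomized variant.* Call a round *critical* if it reaches line 18 with $\chi(w)\cap D=\emptyset$. Conditioned on the history up to that line, such a round runs Locate with probability at least $1/\lambda$. If it does, Locate returns a pair by Theorem 2. Summing over rounds gives

$$\frac1\lambda\,\mathbb E[\text{number of critical rounds}]\le n_D.$$

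Every spurious promotion occurs in a critical round, so $\mathbb E[Z]\le\lambda n_D$. Since $1\le e\le n_D$, (3) yields $\mathbb E[R]=O(k_D+n_D\log m)$.

Calls of Locate with $\chi(w)=\emptyset$ all return pairs and cost at most $\lambda n_D$ queries together. In any other round, the conditional expected cost of Locate is at most $\lambda(w)/\lambda(w)=1$. These calls contribute at most $\mathbb E[R]$. As $k_D\le\sum_{c\in D}k_cn_c^2$, the first claim follows.

*Time.* Stored sequences and local counterexamples have length at most $2m^2$, so all queries have polynomial length. The SPA $H$ has at most $n_D$ more states than $S$. Nonzero weights are powers of two between $2^{-\lambda-q}$ and $4$. Each round therefore takes polynomial time. □

If the changed procedures have $n_c,k_c=O(1)$, the randomized bound is $O(e\log m)$. No bound in terms of $e$ and $m$ can be asymptotically smaller.

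**Theorem 5 (Lower bound)** *Let $e,j\ge1$ and $m=2^j+2$. There are an SPA $S$ with $e2^j+1$ procedures and a family of targets, each with $e$ changed procedures satisfying $n_c=3$ and $k_c=1$, with the following property. Every learner, even a randomized one with arbitrary hypotheses, has expected cost at least $ej/40$ at length $m$ for some target and teacher.*

*Proof* The targets realize all classifications of $ej$ fixed executions, so a counting argument in the style of Maass and Turán [13] applies. The appendix gives the details. □

## 8 A comparison to automata without calls

Theorem 4 charges for the whole of a changed procedure, even if only one transition was edited. With small SPA hypotheses, some polynomial dependence on the size of that procedure is unavoidable. The proof combines Angluin's approximate fingerprints [2] with the usual polynomial test for equality of strings.

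**Theorem 6 (One redirected transition)** *Let $p$ be a prime, $d=\lceil\log^2p\rceil$ and $m=2d+3$. There is an SPA $S$ with one procedure, no call transitions and $n=\Theta(dp^2)$ states, together with $p$ targets obtained by redirecting one transition, with the following property. Every learner whose hypotheses are SPAs with fewer than $2^d=n^{\Omega(\log n)}$ states has expected cost $\Omega(\sqrt n/\log^3n)$ at length $m$ for some target and teacher.*

*Proof* For $x\in\{0,1\}^d$, let $f_x(X)=\sum_{i<d}x_iX^i\in\mathbb F_p[X]$. For $s\in\mathbb F_p$, put

$$R_s=\{xy\mid x,y\in\{0,1\}^d,\ f_x(s)=f_y(s)\}.$$

A DFA with $(2d+1)p$ states recognizes $R_s$ by storing the position and a partial sum. Let $\mathrm{bin}(v)$ be a binary code of length $\lceil\log p\rceil$ for $v\in\mathbb F_p$. The single procedure of $T_s$ accepts

$$\#R_s\ \cup\ \bigcup_{v\in\mathbb F_p}\mathrm{bin}(v)\,R_v.$$

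Its automaton consists of the $p$ automata for the $R_v$, a tree that reads the code, and one $\#$-transition. It has $\Theta(dp^2)$ states, and only the $\#$-transition depends on $s$. Let $S=T_0$.

Write $w_{xy}=c_0\#xy\,r$. Every target accepts $w_{xx}$. If $x\ne y$, fewer than $d$ targets accept $w_{xy}$, since $f_x-f_y$ is a nonzero polynomial of degree less than $d$. On all other words the targets agree. Define *default answers* as follows.

- A membership query for $w_{xy}$ with $x\ne y$ is answered negatively. Any other membership query receives the answer common to all targets.
- If a hypothesis rejects some $w_{xx}$, that word is returned.
- Otherwise, as the hypothesis has fewer than $2^d$ states, there are $x\ne y$ such that $\#x$ and $\#y$ reach the same state. The hypothesis accepts $w_{yy}$, hence also $w_{xy}$, and $w_{xy}$ is returned.

Each default answer is incorrect for fewer than $d$ targets, and each default counterexample has length $m$. Let the teacher for $T_s$ give the default answer whenever it is correct.

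Fix the learner's coins. For at least half of the values of $s$, its first $\lfloor p/(2d)\rfloor$ queries all receive default answers, none of which is a confirmation. Averaging over the coins and over $s$ gives a target with expected cost $\Omega(p/d)=\Omega(\sqrt n/\log^3n)$. □

Now instrument the same program. Let a procedure $h_v$ accept $R_v$, and let a dispatcher $b$ accept only the one-letter word $h_s$. Let the initial procedure accept $\#b$ and all words $\mathrm{bin}(v)\,h_v$. Erasing the inner calls and returns gives $L(T_s)$ again.

Changing $s$ now changes only the dispatcher, for which $n_b=3$ and $k_b=1$. By Theorem 4, $O(\log m)$ expected queries suffice, whatever the value of $p$.

## 9 Conclusion and future work

After a change, an SPA can be relearned within the query bound for its changed procedures, in expectation and counting both kinds of queries together. The learner need not know where the change is. The rest of the system affects the bound only through the length of counterexamples.

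Several questions remain. For deterministic polynomial-time learners and changed procedures of constant size, our bounds leave a gap between $e\log m$ and $e\log^2m$. The target is assumed to stay fixed while the algorithm runs, and changes during learning would require active procedures to be validated again. Our bounds count queries to an exact teacher, so the cost in symbols and the behavior with testing-based teachers still need to be evaluated. Finally, it is open whether the balancing theorem leads to a relearning algorithm for visibly recursive automata [6], where several automata may share a call symbol.

## Appendix: Proofs

**Proof of Theorem 1 (Balancing theorem)** Let $t$ be the derivation of $w$. For a node $x$ of $t$, let $\rho_x$ be its rule, $p_x$ the left-hand side of that rule, and $\ell_x$ the size of its subderivation.

We use one fact throughout. If every rule of a derivation occurs in one of several other derivations, then its weight is at most the sum of their weights.

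(a) All sizes $\ell_x$ are at most $M$. Call $x$ *good* if $g(p_y,\ell_y)$ is defined for every child $y$ of $x$, and the candidate formed from $\rho_x$ and these witnesses is light. If $x$ is good, then $\rho_x$ is kept and $g(p_x,\ell_x)$ is defined.

Since $w\notin L(H^\circ)$, some node is not good. Choose such a node $x$ whose children are all good. Its candidate $\tau$ then exists and has $\omega(\tau)\ge1$.

Replace the subderivation at $x$ by $\tau$. The result $t'$ is a derivation from $\iota_{c_0}$ of the same size as $t$. It contains $\tau$, so $\omega(t')\ge1$. Every rule of $t'$ occurs in $t$ or in one of at most two witnesses. All of these are light, so $\omega(t')<3$.

(b) Every rule $\rho$ of $t$ is kept. Fix a light candidate $h(\rho)$ with root $\rho$; its size is at most $M$. List the nodes of $t$ as $x_1,\dots,x_s$, with parents before children, and regard them as positions in a tree.

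Put $t_1=h(\rho_{x_1})$. Obtain $t_{i+1}$ from $t_i$ by replacing the subderivation at position $x_{i+1}$ with $h(\rho_{x_{i+1}})$.

We claim that $t_i$ is a derivation from $\iota_{c_0}$ that agrees with $t$ at $x_1,\dots,x_i$. This holds for $i=1$. For the induction step, the parent of $x_{i+1}$ is among $x_1,\dots,x_i$, so position $x_{i+1}$ exists in $t_i$ and has the required state. None of $x_1,\dots,x_i$ lies at or below that position, so the replacement preserves their labels. The claim follows, and in particular $t_s=t$.

We have $\omega(t_1)<1$, $\omega(t_s)\ge1$ and $\omega(t_{i+1})<\omega(t_i)+1$. The first $t_i$ that is not light therefore has weight in $[1,2)$. Its size is at most $sM=(|w|-1)M$, so its execution has length at most $M|w|$.

Both constructions use only $t$ and the table of candidates, and take polynomial time. □

**Proof of Theorem 2 (Analysis of rejected executions)** Invocations that enclose $y_j$ return after it. Hence $y_j$ is still present in $w_{j-1}$, and the words $w_j$ are well defined. The binary search maintains a rejected lower index and an accepted upper index, so it needs at most $\lceil\log s\rceil\le\lceil\log|w|\rceil$ queries.

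Let $j$ be the index found, and let $y$ be an invocation of $w_{j-1}$ that is invalid in $T$. Every invocation that is neither $y_j$ nor inside $y_j$ has the same local word in the accepted execution $w_j$. Thus $y$ equals $y_j$ or lies inside it.

Every $y_i$ strictly inside $y_j$ has $i<j$. In $w_{j-1}$, the outermost of these have the form $c\,ts[c]\,r$, so they and all invocations inside them are valid. Consequently, $y$ is either $y_j$, or an invocation of an inactive procedure that is reached from $y_j$ through invocations of inactive procedures only. In both cases $y$ is an invocation of $w$ with its original local word, and so it is valid in $H$.

If $y_j$ calls only active procedures, then $y=y_j$, and the returned pair is a negative local counterexample.

Otherwise, let $c$ be the procedure of $y$. If $y=y_j$, then $c$ is charged as the caller of an inactive procedure. If $y\ne y_j$, then $c$ is charged as an inactive callee. Since $y$ is valid in $H$ and invalid in $T$, we have $L(H^c)\ne L(T^c)$, which forces $c\in D$. Hence $c\in\chi(w)\cap D$. □

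**Proof of Theorem 5 (Lower bound)** The procedures are $c_0$ and $c_{i,v}$ for $1\le i\le e$ and $v\in\{0,1\}^j$. In $S$, the procedure $c_0$ accepts every word over the $c_{i,v}$, and each $c_{i,v}$ accepts only $\varepsilon$. For $b=(b_1,\dots,b_e)\in(\{0,1\}^j)^e$, obtain $T_b$ by letting each $c_{i,b_i}$ accept only a fixed internal symbol $a$.

For $i\le e$ and $h\le j$, consider the execution in which $c_0$ calls every $c_{i,v}$ with $v_h=1$, once each and with an empty body. It has length $m$, and $T_b$ accepts it exactly when bit $h$ of $b_i$ is zero. Number these $N=ej$ *tests*. Their outcomes determine $b$.

Whenever a hypothesis misclassifies a test, the teacher returns the first such test. Say that the learner *passes* when it submits a hypothesis that classifies every test correctly. Its cost is at least the number of queries up to and including that one.

Fix the learner's coins, put $t=\lfloor N/10\rfloor$, and suppose that it passes within $t$ queries on $T_b$. Record the answers to its membership queries, padded to $t$ bits. Record also the set $I$ of returned test numbers that exceeded all numbers returned before them.

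This record determines $b$. To see this, simulate the learner while maintaining the outcomes of all tests up to the largest number returned so far. An equivalence query is handled as follows.

- If the hypothesis misclassifies a known test, the answer is the first such test.
- Otherwise, if $I$ has an unused element, the answer is the least one. The hypothesis is wrong on that test and right on all earlier tests, which extends the known outcomes.
- Otherwise the learner passes, and all outcomes can be read from the hypothesis.

By the entropy bound for binomial sums, the number of records is at most

$$2^t\sum_{i\le t}\binom Ni\le2^{0.1N}\,2^{0.47N}\le\tfrac34\,2^N.$$

Thus at least a quarter of the targets require more than $N/10$ queries. Averaging over the coins and the targets gives a target with expected cost at least $N/40$. □
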